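\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Strong Modes and Approximation Errors of Restricted Boltzmann
Machines below the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A binary string is a strict strong mode of a distribution if its probability
exceeds the total probability of its Hamming neighbors.
We show that the smallest restricted Boltzmann machine with $n$ visible nodes and
unbounded weights that realizes every possible set of strict strong modes has
$\Theta(2^n/n^2)$ hidden nodes. Almost every such set needs
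$(\frac12+o(1))2^n/n^2$ of them.
The number of parameters of these machines is smaller than the dimension of the
probability simplex by a factor of order~$n$.
The same scale governs approximation. For large $n$ and $0<\varepsilon\le1/2$,
approximating every distribution within Kullback--Leibler divergence $\varepsilon$
takes $\Theta(2^n\min\{n,\log(1/\varepsilon)\}/n^2)$ hidden nodes.
With $\alpha2^n/n^2$ hidden nodes, for fixed $\alpha>0$, the largest fraction of a
uniformly random distribution that the model accounts for tends to $1-2^{-\alpha}$
in probability.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A full implicit description of a model with hidden variables is rarely available.
One substitute is to list patterns of modes that the model cannot produce.
Mont\'ufar and Morton~\cite{MM} used this method to separate mixtures of products
from restricted Boltzmann machines, and they asked which sets of strings are the
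modes or the strong modes of a machine of a given size.
Mont\'ufar and Rauh~\cite{MR} described the polytopes of distributions with
prescribed modes or strong modes. Their purpose was to confine models by linear
inequalities, as a step towards testing membership and estimating the distance to a
model. Two questions arise. Up to what size does a model still miss one of these
polytopes? And how far from the model can a distribution be?

We answer both questions, up to constants, for the restricted Boltzmann machine
$\RBM_{n,m}$ with $n$ visible and $m$ hidden binary nodes, the second one when $m$
is exponential in~$n$. For mixtures of products the first question is settled by
the bound of one strict strong mode per component~\cite{MM}, which forces $2^{n-1}$
components. A restricted Boltzmann machine can have exponentially many strong modes,
so that this argument says little about it.

The model $\RBM_{n,m}$ has $nm+n+m$ parameters, and so it can fill the simplex only
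if $m\ge2^n/(n+1)-1$. Le Roux and Bengio~\cite{LB} showed that about $2^n$ hidden
nodes are enough, Mont\'ufar and Ay~\cite{MA} lowered this to $2^{n-1}-1$, and
Mont\'ufar and Rauh~\cite{MR2} to $O(2^n\log n/n)$. We know of no better published
bound for the weaker tasks of realizing all mode patterns or of approximating all
distributions to a fixed accuracy. For smaller machines, Mont\'ufar, Rauh and
Ay~\cite{MRA} bounded the largest Kullback--Leibler divergence $D_{n,m}$ from the
model by $n-\log m+O(1)$. See~\cite{Review} for a survey.

It turns out that the parameter count is the wrong scale for both tasks.
All patterns of strong modes appear at $m=\Theta(2^n/n^2)$, and almost all of them
appear at $m=(\frac12+o(1))2^n/n^2$
(Theorems~\ref{thm:all} and~\ref{thm:almost}).
If $m\sim\alpha2^n/n^2$ with $\alpha>0$ fixed, then all but a vanishing part of the
simplex lies at distance $2^{-\alpha}+o(1)$ from the model, where the distance is
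the fraction of mass that the model leaves unexplained (Theorem~\ref{thm:volume}).
For large $n$ and $0<\varepsilon\le1/2$, the least $m$ with
$D_{n,m}\le\varepsilon$ is
\[
  \Theta\Big(\frac{2^n}{n^2}\min\{n,\log(1/\varepsilon)\}\Big),
\]
and for fixed $\gamma>0$ and $2^{\gamma n}\le m\le2^n/n^2$ we have
\[
  D_{n,m}=n-\log m-2\log n+O_\gamma(1)
\]
(Theorem~\ref{thm:divergence}). In short, a hidden node has $n+1$ parameters, but it
stores $n^2$ bits. These are statements about representation. Our constructions use
large weights, and we make no claim about training.

The main step is to let one hidden node act on many subcubes at once, namely on all
those indexed by a hyperplane section of a smaller cube. On the other subcubes the
node leaves large unwanted terms. These terms are affine on each subcube, so they
can be removed for all nodes together at negligible cost.

Several ingredients come from earlier work. Partitioning the cube into spheres and
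grouping equal rows of a table go back to Lupanov's work on circuit
synthesis~\cite{Lupanov}. The use of one hidden node for a star-shaped family of
parameters appears in~\cite{MR2}. Covers of subsets of the cube by hyperplane
sections are studied in~\cite{AGGJK}. For feedforward networks with several hidden
layers it is known that a weight can store an unbounded number of
bits~\cite{Maass,VYS}. Our lower bounds count sign patterns by Warren's
theorem~\cite{Warren}, as is usual in learning theory~\cite{GJ}.

\bigskip
Section~\ref{sec:cost} contains the constructions. They are applied to strong modes
in Section~\ref{sec:modes} and to approximation in Section~\ref{sec:distance}.

\section{The cost of a function}
\label{sec:cost}

Let $V=\{0,1\}^n$, let $G$ be the graph on $V$ that joins strings at Hamming
distance one, and let $\Delta(V)$ be the simplex of distributions on~$V$.
We write $\one_A$ for the indicator function of a set and $\delta_c$ for that of a
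point, and $\log$ has base two. Implied constants are absolute unless they are said
to depend on a fixed parameter.

\begin{definition}
The model $\RBM_{n,m}$ is the closure in $\Delta(V)$ of the set of distributions
\begin{equation}
  \label{eq:rbm}
  q(x)\propto e^{\ell_0(x)}\prod_{j=1}^m\big(1+e^{\ell_j(x)}\big),
\end{equation}
where $\ell_0,\dots,\ell_m$ are real affine functions.
\end{definition}

\begin{definition}
A \emph{unit} is a real function on a cube that is a limit of functions
$\ln(1+e^{\ell})$ with $\ell$ affine. The \emph{cost} $\kappa(f)$ of $f\colon V\to\R$
is the least $m$ such that $f$ is a limit of sums of an affine function and $m$
units.
\end{definition}

If $\kappa(f)\le m$, then the distribution proportional to $e^f$ lies in
$\RBM_{n,m}$. The cost is subadditive, and a bound on it passes to limits. It does
not increase when we add an affine function or a variable on which $f$ does not
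depend. The negative of a unit is in general not a unit.

\subsubsection{Spheres.}

For $c\in\{0,1\}^s$, the \emph{sphere} $\Sigma(c)$ is the set of the $s$ neighbors
of~$c$. It does not contain its center~$c$. Functions on subsets of the cube are
extended by zero.

\begin{lemma}
\label{lem:spheres}
\mbox{}
\begin{enumerate}
\item For $\lambda\ge0$ the function $\lambda\delta_c$ is a unit. Hence a function
  that depends on $k$ coordinates has cost at most $2^k$.
\item For every $g\colon\Sigma(c)\to[0,\infty)$ there are units $\varphi^K_{c,g}$
  with $\varphi^K_{c,g}-K\delta_c\to g$ as $K\to\infty$.
\item If $s$ is a power of two, then $\{0,1\}^s$ is a disjoint union of $2^s/s$
  spheres.
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $\lambda>0$ take $\ell=\ln(e^\lambda-1)-T\dist(\cdot,c)$ and let
$T\to\infty$. The case $\lambda=0$ is a limit of these. Any function becomes
nonnegative after adding a constant.

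2. An affine function can be prescribed freely on $c$ and its neighbors. Put
$\ell(c)=K$. For $y\in\Sigma(c)$ put $\ell(y)=\ln(e^{g(y)}-1)$ if $g(y)>0$, and
$\ell(y)=-K$ otherwise. At distance $j\ge2$ from $c$, the value of $\ell$ is a sum of
$j$ of the numbers $\ell(y)$ minus $(j-1)K$, and this tends to $-\infty$.

3. Label the coordinates by the elements of $\mathbb{F}_2^{\log s}$, and let
$\sigma(y)$ be the sum of the labels of the nonzero coordinates of~$y$. Each $y$ has
exactly one neighbor $c$ with $\sigma(c)=0$, obtained by flipping the coordinate
labeled~$\sigma(y)$.
\qed
\end{proof}

For each power of two we fix such a partition.

\subsubsection{Flats.}

Write $n=r+s$ and $V=\{0,1\}^r\times\{0,1\}^s$. We call $x\in\{0,1\}^r$ a \emph{row}
and $y\in\{0,1\}^s$ a \emph{column}.

\begin{definition}
A non-empty set $A\subseteq\{0,1\}^r$ is a \emph{flat} if its real affine hull
contains no other point of $\{0,1\}^r$.
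\end{definition}

Singletons are flats, and so are products of flats. A flat is the zero set in
$\{0,1\}^r$ of a single affine function, namely a generic linear combination of the
equations of its affine hull. The next lemma says that the rows in a flat can share
a hidden node.

\begin{lemma}
\label{lem:sharing}
Let $(\varphi_e)_{e\in E}$ be a finite family of units on $\{0,1\}^s$, and let
$S_e\subseteq\{0,1\}^r$ be a disjoint union of $N_e$ flats. Let $J(x,y)$ be affine in
$y$ for each row~$x$. Then
\[
  f(x,y)=J(x,y)+\sum_{e\in E}\one_{S_e}(x)\varphi_e(y)
  \quad\text{satisfies}\quad
  \kappa(f)\le2^r+\sum_{e\in E}N_e .
\]
\end{lemma}
\begin{proof}
First, $\kappa(J)\le2^r$ for every such $J$, because
\[
  J(x,y)=\lim_{T\to\infty}\Big(-T+\sum_{x'\in\{0,1\}^r}
  \ln\big(1+e^{J(x',y)+T-T^2\dist(x,x')}\big)\Big)
\]
and each exponent is affine in $(x,y)$.

By passing to a limit we may assume that $\varphi_e=\ln(1+e^{\ell_e})$. Let $A$ be one
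of the flats in $S_e$, and let $h$ be an affine function with zero set~$A$.
Considering the three possible signs of $h(x)$, we find that, as $T\to\infty$,
\[
  \ln\big(1+e^{\ell_e(y)+Th(x)}\big)
  =\one_A(x)\varphi_e(y)+\one_{\{h>0\}}(x)\big(\ell_e(y)+Th(x)\big)+o(1).
\]
The second term on the right is affine in $y$ for each~$x$. Summing over $e$ and $A$
shows that $f$ differs by $o(1)$ from a sum of $\sum_eN_e$ units and a function $J_T$
that is affine in $y$ for each~$x$. The latter has cost at most $2^r$ for every~$T$.
\qed
\end{proof}

With singletons as flats, and one more limit, the lemma gives for every $f$
\begin{equation}
  \label{eq:rows}
  \kappa(f)\le2^r+\sum_{x\in\{0,1\}^r}\kappa\big(f(x,\cdot)\big).
\end{equation}

\begin{example}
\label{ex:parity}
Let $V_0$ be the set of strings of even weight, and let $\lambda\ge0$. Take the units
$\lambda\delta_y$, and let $S_y$ be the set of rows with the same parity as~$y$. The
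rows of a given weight form a flat. With $r=\lfloor n/2\rfloor$ we get
$\kappa(\lambda\one_{V_0})\le2^r+(r+1)2^s=O(n2^{n/2})$.
\end{example}

\begin{corollary}
\label{cor:colors}
Let $s$ be a power of two and $f\colon V\to\R$. For each sphere $\Sigma(c)$ in the
partition of the columns, color the row $x$ by the restriction of $f(x,\cdot)$
to~$\Sigma(c)$. Let $N_c$ be the least number of monochromatic flats that partition
the rows. Then $\kappa(f)\le2^r+2^s+\sum_cN_c$.
\end{corollary}
\begin{proof}
We may assume $f\ge0$. If $S_{c,g}$ is the set of rows of color $g$ for the sphere
$\Sigma(c)$, then
\[
  f(x,y)=\lim_{K\to\infty}\Big(\sum_{c,g}\one_{S_{c,g}}(x)\varphi^K_{c,g}(y)
  -K\sum_c\delta_c(y)\Big).
\]
Lemma~\ref{lem:sharing} applies to the first sum. The remaining term depends only on
$y$ and costs at most~$2^s$.
\qed
\end{proof}

\begin{lemma}
\label{lem:flats}
\mbox{}
\begin{enumerate}
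\item Suppose that the projection onto some set of coordinates maps a non-empty set
  $A\subseteq\{0,1\}^r$ injectively into a sphere. Then $A$ is a flat.
\item For $1\le t\le r$, every $S\subseteq\{0,1\}^r$ is a disjoint union of at most
  $|S|/t+\sum_{i<t}\binom ri$ flats.
\end{enumerate}
\end{lemma}
\begin{proof}
1. After flipping coordinates, the projections are distinct standard basis vectors.
The coefficients of an affine combination of the points of $A$ then occur among the
coordinates of that combination. If it lies in the cube, they are zero or one, and
their sum is one.

2. By the Sauer--Shelah lemma~\cite{Sauer}, a set of more than $\sum_{i<t}\binom ri$
strings projects onto the whole of $\{0,1\}^t$ for some choice of $t$ coordinates. By
part~1 it contains a flat of size~$t$. Remove such flats as long as possible, and
split the rest into singletons.
\qed
\end{proof}

\subsubsection{Arbitrary functions.}

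A sphere saves one factor of order~$n$. If the function takes few values, then many
rows agree on the sphere, and flats save a second one.

\begin{proposition}
\label{prop:worst}
\mbox{}
\begin{enumerate}
\item Every $f\colon V\to\R$ has $\kappa(f)=O(2^n/n)$.
\item Let $Q\ge1$ be an integer, and let $f\colon V\to\{0,1,\dots,nQ\}$ have mean at
  most~$Q$. Then $\kappa(\lambda f)=O(2^n\log(2Q)/n^2)$ for every $\lambda>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $n$ is large. Let $s$ be the largest power of two with
$s\le n/10$, and let $r=n-s$. Then $2^r+2^s=O(2^{0.95n})$.

1. Use Corollary~\ref{cor:colors} with $N_c\le2^r$.

2. If $\log(6Q)>n/5$, then part~1 suffices. Otherwise let $a$ be the largest power of
two with $a\le n/(5\log(6Q))$. It divides~$s$. Cut each sphere of the partition into
pieces $U$ of size $a$, and write $c(U)$ for the center of the sphere. A
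\emph{pattern} on $U$ is a function from $U$ to the nonnegative integers with sum at
most~$aQ$. There are $\binom{aQ+a}{a}\le(6Q)^a\le2^{n/5}$ patterns on each piece.

Write the restriction of $f(x,\cdot)$ to $U$ as an ordered sum of
\[
  \nu(x,U)=\Big\lceil\frac1{aQ}\sum_{y\in U}f(x,y)\Big\rceil\le n
\]
patterns. We use two kinds of indices~$e$. For $e=(U,j,g)$, with $1\le j\le n$ and $g$
a pattern on $U$, let $\varphi_e=\varphi^K_{c(U),\lambda g}$, and let $S_e$ be the set
of rows whose $j$th pattern on $U$ is~$g$. For $e=(U,\nu)$, with $0\le\nu\le n$, let
$\varphi_e=(n-\nu)K\delta_{c(U)}$, and let $S_e$ be the set of rows with
$\nu(x,U)=\nu$. Then
\[
  \lambda f(x,y)=\lim_{K\to\infty}\Big(\sum_e\one_{S_e}(x)\varphi_e(y)
  -nK\sum_U\delta_{c(U)}(y)\Big).
\]
There are at most $3n2^{0.3n}$ indices. The bound on the mean of $f$ gives
\[
  \sum_e|S_e|=\sum_{x,U}\big(\nu(x,U)+1\big)\le3\cdot2^n/a .
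\]
Apply Lemma~\ref{lem:flats} to each $S_e$ with $t=\lceil n/10\rceil$. The entropy bound
for binomial sums gives $\sum_{i<t}\binom ri\le2^{0.47n}$. By
Lemma~\ref{lem:sharing},
\[
  \kappa(\lambda f)\le\frac{30\cdot2^n}{an}+3n2^{0.77n}+2^r+2^s .
\]
The claim follows since $a>n/(10\log(6Q))$.
\qed
\end{proof}

\subsubsection{Random functions.}

For a random function we can use larger flats, which will give the optimal constant.
We need the following consequence of a theorem of Odlyzko~\cite{Odlyzko}. Fix
$\eta>0$, and let $v_1,\dots,v_t$ be independent and uniform in $\{\pm1\}^r$, where
$t\le(1-\eta)r$. Then their linear span contains a sign vector other than the
$\pm v_j$ with probability $O(r^3(3/4)^r)$ as $r\to\infty$.

A subspace of dimension $j$ contains at most $2^j$ sign vectors, so the $v_j$ are
linearly dependent with probability at most $2^{t-r}$. If they are independent, then
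they are distinct and no $-v_j$ lies in their affine hull. Therefore
\begin{equation}
  \label{eq:odlyzko}
  \Pr\big[\text{a uniform $t$-subset of $\{0,1\}^r$ is not a flat}\big]
  \le e^{-\Omega_\eta(r)}\quad\text{for }1\le t\le(1-\eta)r .
\end{equation}
We write $u_+=\max\{u,0\}$.

\begin{lemma}
\label{lem:random}
Let $w=w(r)$ lie between two fixed positive multiples of $r^{1/4}$. Color the points
of $\{0,1\}^r$ independently, according to a common distribution on at most $2^w$
colors. Let $N$ be the least number of monochromatic flats that partition the cube.
Then $\E\big(Nr^2/(w2^r)-1\big)_+\to0$ as $r\to\infty$, uniformly in the distribution
of the colors.
\end{lemma}
\begin{proof}
Fix $0<\eta<1$. Let $d$ be the power of two with $r^{7/8}\le d<2r^{7/8}$, and put
\[
  k=\lceil w+1+8\log r\rceil,\quad b=\lfloor(1-\eta)r/k\rfloor,\quad
  r'=r-d-k,\quad t=\lfloor(1-\eta)r'\rfloor .
\]
Then $k\sim w$, $r'\sim r$, $b\to\infty$ and $b=o(d)$. Write the points as
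$(x,u,z)\in\{0,1\}^{r'}\times\{0,1\}^d\times\{0,1\}^k$. Cut each sphere in the partition
of $\{0,1\}^d$ into $\lceil d/b\rceil$ pieces $U$ of size at most~$b$. This gives
$(1+o(1))2^d/b$ pieces. A \emph{transversal} over $U$ is a set
$B=\{(u,z_u):u\in U\}$. It is a flat by Lemma~\ref{lem:flats}. We will cover almost all
points by flats $A\times B$ with $|A|=t$.

First fix $x$ and~$U$. For a color $g$, let $n_{u,g}$ be the number of $z$ for which
$(x,u,z)$ has color~$g$. For each $j\le\min_{u\in U}n_{u,g}$ select the transversal in
which $z_u$ is the $j$th such $z$ in lexicographic order. The selected transversals
are disjoint, so there are at most $2^k$ of them. If $g$ has probability $\pi_g$, then
the $n_{u,g}$, $u\in U$, are independent and identically distributed with variance at
most $2^k\pi_g$. The expected number of points of $\{x\}\times U\times\{0,1\}^k$ that
are not covered is therefore at most
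\[
  \sum_g\sum_{u,u'\in U}\E|n_{u,g}-n_{u',g}|
  \le|U|^2\sum_g\sqrt{2^{k+1}\pi_g}
  \le|U|^2\sqrt{2^{k+w+1}}
  \le r^{-3}|U|2^k .
\]

Next, for a transversal $B$ and a color $g$, let $S_{B,g}$ be the set of all $x$ at
which $B$ is selected with color~$g$. Different $x$ belong to $S_{B,g}$ independently
and with the same probability. Split $S_{B,g}$ uniformly at random into groups $A$ of
size $t$ and a remainder of size less than~$t$. Given $|S_{B,g}|$, each group is a
uniform $t$-subset of $\{0,1\}^{r'}$. The sets $A\times B$ are monochromatic and
pairwise disjoint, and we keep those for which $A$ is a flat. By~\eqref{eq:odlyzko},
the others contain $2^re^{-\Omega_\eta(r)}$ points in expectation. There are at most
$2^{d+bk+w}$ pairs $(B,g)$, so the remainders account for at most
$tb\,2^{d+bk+w}\le2^{(1-\eta+o(1))r}$ points.

The number of flats that we keep is always at most
\[
  \frac1t\cdot2^{r'}\cdot2^k\cdot(1+o(1))\frac{2^d}b
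  =\frac{1+o(1)}{(1-\eta)^2}\cdot\frac{w2^r}{r^2}.
\]
We cover the other points by singletons. For large $r$ their expected number is
$O(2^r/r^3)$. Since $\eta$ was arbitrary, the lemma follows.
\qed
\end{proof}

Let $a(n)$ be the power of two with $n^{1/4}\le a(n)<2n^{1/4}$. With $s=a(n)$, the sets
$\{x\}\times\Sigma(c)$ partition $V$ into \emph{blocks} of size~$a(n)$. We number the
points of each block, so that a function on a block is a vector in $\R^{a(n)}$.

\begin{proposition}
\label{prop:random}
Fix $R>0$. Let $f\colon V\to\R$ be a random function whose restrictions to the blocks
are independent and identically distributed on a set of at most $2^{Ra(n)}$ vectors.
Then $\E\big(\kappa(f)n^2/2^n-R\big)_+\to0$ as $n\to\infty$, uniformly in the
distribution of~$f$.
\end{proposition}
\begin{proof}
Use Corollary~\ref{cor:colors} with $s=a(n)$ and $r=n-s$. Lemma~\ref{lem:random}
applies to each of the $2^s/s$ colorings with $w=Rs$. Moreover,
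$(2^s/s)\cdot w2^r/r^2\sim R2^n/n^2$ and $2^r+2^s=o(2^n/n^2)$.
\qed
\end{proof}

\section{The patterns of strong modes}
\label{sec:modes}

Let $\Ccal\subseteq V$ be independent in~$G$. As in~\cite{MR}, the polytope
$\Mbf(G,\Ccal)\subseteq\Delta(V)$ is given by $p(x)\ge p(y)$ for $x\in\Ccal$ and
$y\sim x$. It contains the simplex $\Sbf(G,\Ccal)$ given by
$p(x)\ge\sum_{y\sim x}p(y)$ for $x\in\Ccal$. A string $x$ is a \emph{strict strong mode}
of $p$ if $p(x)>\sum_{y\sim x}p(y)$. The strict strong modes of a distribution form an
independent set.

\begin{definition}
For an independent set $\Ccal$, let $\mu(\Ccal)$ be the least $m$ such that $\Ccal$ is
exactly the set of strict strong modes of some $q\in\RBM_{n,m}$.
\end{definition}

Put $\lambda=\ln(2n)$. If $f$ has integer values, then the strict strong modes of the
distribution proportional to $e^{\lambda f}$ are exactly the strict local maxima
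of~$f$. This turns bounds on the cost into upper bounds on~$\mu$.

\subsubsection{Sign patterns.}

All our lower bounds come from the next lemma. Let $P=nm+n+m$.

\begin{lemma}
\label{lem:signs}
Let $L_1,\dots,L_k$ be affine functions on $\R^V$. As $q$ ranges over $\RBM_{n,m}$, the
set $\{i:L_i(q)>0\}$ takes at most $(4ek)^P$ values.
\end{lemma}
\begin{proof}
This is clear if $k<P$. Otherwise choose one witness $q$ for each set that occurs, and
choose $\tau>0$ below all positive values of the $L_i$ at the witnesses. Near each
witness $q$ there is a $q'$ of the form~\eqref{eq:rbm} with $L_i(q')>\tau$ if
$L_i(q)>0$, and $L_i(q')<\tau$ otherwise. In terms of the exponentials of the $P$
parameters, $q'(x)$ is proportional to
\[
  Z_x=\prod_{i=1}^n\beta_i^{x_i}\prod_{j=1}^m
  \Big(1+\gamma_j\prod_{i=1}^n\omega_{ji}^{x_i}\Big).
\]
Hence $(L_i(q')-\tau)\sum_xZ_x$ is a polynomial of degree at most $P$ in $P$ variables.
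Warren's theorem~\cite{Warren} states that $k\ge P$ real polynomials of degree at most
$d$ in $P$ variables take at most $(4edk/P)^P$ sign vectors in $\{-,+\}^k$. Put $d=P$.
\qed
\end{proof}

\subsubsection{All patterns.}

We can now say up to what size the model misses a mode polytope.

\begin{theorem}
\label{thm:all}
Each of the following numbers is $\Theta(2^n/n^2)$ as $n\to\infty$:
\begin{enumerate}
\item the maximum of $\mu(\Ccal)$ over all independent sets $\Ccal$;
\item the least $m$ for which $\RBM_{n,m}$ meets the interior of $\Sbf(G,\Ccal)$ for
  every independent set $\Ccal$;
\item the least $m$ for which $\RBM_{n,m}$ meets the interior of $\Mbf(G,\Ccal)$ for
  every independent set $\Ccal$.
\end{enumerate}
\end{theorem}
\begin{proof}
The distribution proportional to $e^{\lambda\one_\Ccal}$ is positive, and its set of
strict strong modes is~$\Ccal$. So it is interior to both polytopes.
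Proposition~\ref{prop:worst} with $Q=1$ gives the three upper bounds.

For the lower bounds, let $W$ be the set of even strings in $\{0,1\}^{n-1}$. For every
$\psi\colon W\to\{0,1\}$ the set $\{(x,\psi(x)):x\in W\}$ is independent. In each of the
three cases the model must contain a $q$ with $q(x,\psi(x))>q(x,1-\psi(x))$ for all
$x\in W$. Lemma~\ref{lem:signs}, applied to the functions $q(x,1)-q(x,0)$, gives
$(e2^n)^P\ge2^{2^{n-2}}$. Thus $m\ge(\frac14-o(1))2^n/n^2$.
\qed
\end{proof}

\subsubsection{Almost all patterns.}

For a typical pattern the counting bound is attained.

\begin{theorem}
\label{thm:almost}
Let $\Ccal$ be a uniformly random independent set of~$G$. Then
$\mu(\Ccal)\,n^2/2^n\to1/2$ in probability as $n\to\infty$.
\end{theorem}
\begin{proof}
There are at least $2^{2^{n-1}}$ independent sets. By Lemma~\ref{lem:signs}, at most
$(4e2^n)^P$ of them have $\mu(\Ccal)\le m$. For fixed $\eta>0$ and
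$m\le(\frac12-\eta)2^n/n^2$ this is a vanishing fraction.

For the upper bound we use the theorem of Korshunov and Sapozhenko~\cite{KS} that $G$
has $(2\sqrt e+o(1))2^{2^{n-1}}$ independent sets. For fixed $j$, the number of those
with exactly $j$ odd strings is at least
\[
  \binom{2^{n-1}}j2^{2^{n-1}-nj}=(1+o(1))\frac{2^{-j}}{j!}2^{2^{n-1}},
\]
and likewise for even strings. We have $\sum_j2^{-j}/j!=\sqrt e$, and the sets of
bounded total size are negligible. Hence, with probability tending to one, $\Ccal$ has
at most $n$ strings in one of the two parity classes. By symmetry we may condition on
the odd part of $\Ccal$ being a given set $T$ with $|T|\le n$.

Write $\bar x$ for the first $n-1$ coordinates of $x$, and call the other string with
these coordinates the \emph{twin} of~$x$. Let $F\colon\{0,1\}^{n-1}\to\{0,1\}$ be
uniformly random. Given $T$, the even part of $\Ccal$ is distributed as the set of even
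$x$ that have $F(\bar x)=1$ and no neighbor in $T$, so we take it to be this set. Let
$T'$ be the set of odd $x$ such that $F$ vanishes at $\bar x$ and at all its neighbors.
Then $\E|T'|=1/2$. Define
\[
  f(x)=2F(\bar x)+\one_{V_0}(x)+4\cdot\one_T(x)+\one_{T'}(x).
\]
We check that the strict local maxima of $f$ are the elements of~$\Ccal$.
\begin{enumerate}
\item A string in $T$ has $f\ge4$, while its neighbors have $f\le3$.
\item An odd string outside $T$ has $f\le2$, and $f$ is at least as large at its twin.
\item An even string with $F(\bar x)=1$ has $f=3$. It is a strict local maximum if and
  only if it has no neighbor in~$T$.
\item An even string with $F(\bar x)=0$ has $f=1$. Either it has a neighbor $y$ with
  $F(\bar y)=1$, or its twin is in~$T'$. In both cases some neighbor has $f\ge1$.
\end{enumerate}
Therefore
\[
  \mu(\Ccal)\le\kappa(\lambda f)
  \le\kappa(2\lambda F)+\kappa(\lambda\one_{V_0})+|T|+|T'| .
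\]
By Proposition~\ref{prop:random}, with $n-1$ variables and $R=1$, the first term is at
most $(1+o(1))2^{n-1}/n^2$ with probability tending to one. By
Example~\ref{ex:parity} and Markov's inequality, the other terms are negligible.
\qed
\end{proof}

In both constructions, for $n\ge2$, each strong mode inequality either holds strictly
or fails strictly. So the same patterns are attained with finite weights, and the
closure in the definition of the model plays no role in these two theorems.

\section{The distance to the model}
\label{sec:distance}

We use two measures of distance. The first is the mixture index of fit of Rudas, Clogg
and Lindsay~\cite{RCL}. The second is the Kullback--Leibler divergence
$D(p\|q)=\sum_xp(x)\log(p(x)/q(x))$.

\begin{definition}
For $p\in\Delta(V)$, let $\pi_{n,m}(p)$ be the least $\varepsilon\in[0,1]$ such that
$p=(1-\varepsilon)q+\varepsilon p'$ for some $q\in\RBM_{n,m}$ and $p'\in\Delta(V)$.
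Furthermore, let
\[
  D_{n,m}=\sup_{p\in\Delta(V)}\ \min_{q\in\RBM_{n,m}}D(p\|q),
  \qquad m(n,\varepsilon)=\min\{m:D_{n,m}\le\varepsilon\}.
\]
\end{definition}

Thus $\pi_{n,m}(p)\le\varepsilon$ means that $p\ge(1-\varepsilon)q$ entrywise for some
$q$ in the model. For the lower bounds we replace the model by a finite set.

\begin{lemma}
\label{lem:net}
For $0<\delta\le1$ there is a set $\Ncal_\delta\subseteq\Delta(V)$ with
$\log|\Ncal_\delta|\le P(n+\log(33n/\delta))$ and the following property. For every
$q\in\RBM_{n,m}$ there is a $q'\in\Ncal_\delta$ with
\[
  |q(x)-q'(x)|\le\delta\big(q'(x)+2^{-n}\big)\quad\text{for all }x\in V.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:signs} to the functions $1+2^nq(x)-(1+\delta)^j$, where $x\in V$
and $1\le j\le\lceil(n+1)/\delta\rceil$. There are at most $3n2^n/\delta$ of them, and
the largest power of $1+\delta$ is at least $2^{n+1}$. Let $\Ncal_\delta$ contain one
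element of the model for each pattern. If $q$ and $q'$ have the same pattern, then
$q(x)+2^{-n}$ and $q'(x)+2^{-n}$ differ by a factor of at most $1+\delta$.
\qed
\end{proof}

\subsubsection{Volume.}

At the scale $2^n/n^2$ the model has volume zero, and nearly all of the simplex lies
at the same distance from it.

\begin{theorem}
\label{thm:volume}
Fix $\alpha>0$, and let $m=(\alpha+o(1))2^n/n^2$. If $p$ is uniformly distributed in
$\Delta(V)$, then $\pi_{n,m}(p)\to2^{-\alpha}$ in probability as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $0\le\varepsilon<2^{-\alpha}$, and fix $\delta>0$ with
$\varepsilon+2\delta<2^{-\alpha}$. If $\pi_{n,m}(p)\le\varepsilon$, then for some
$q'\in\Ncal_\delta$
\[
  p\ge v:=(1-\varepsilon)\big((1-\delta)q'-\delta2^{-n}\big).
\]
The entries of $v$ sum to at least $1-\varepsilon-2\delta$. So the distributions
$p\ge v$ lie in a copy of $\Delta(V)$ scaled by at most $\varepsilon+2\delta$. Hence
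\[
  \Pr[\pi_{n,m}(p)\le\varepsilon]
  \le2^{(\alpha+o(1))2^n}(\varepsilon+2\delta)^{2^n-1}\to0 .
\]

Now let $2^{-\alpha}<\varepsilon<1$ and $\eta>0$, and fix
$\log(1/\varepsilon)<R'<R<\alpha$. Write $p=X/\sum_xX(x)$, where the $X(x)$ are
independent exponential variables of mean one. We round $X$ down on each block, using
Shannon's random coding argument with the test channel of Verd\'u~\cite{Verdu}.

Put $a=a(n)$. Let $\upsilon\in\R^a$ have independent coordinates, each of which is zero
with probability $\varepsilon$ and otherwise exponential of mean one. Let $\xi$ be
obtained by adding independent exponential variables of mean $\varepsilon$ to the
coordinates of~$\upsilon$. A coordinate of $\xi$ has Laplace transform
$(\varepsilon+\frac{1-\varepsilon}{1+t})\frac1{1+\varepsilon t}=\frac1{1+t}$, so $\xi$ is
distributed as the restriction of $X$ to a block. With respect to the product of its
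marginals, the pair $(\xi,\upsilon)$ has density
\[
  \rho(\xi,\upsilon)=\prod_{i=1}^a\one_{\{\upsilon_i\le\xi_i\}}\,
  \varepsilon^{-1}e^{\xi_i-(\xi_i-\upsilon_i)/\varepsilon}.
\]
Call a pair \emph{good} if $\upsilon\le\xi$, $\sum_i\upsilon_i\ge(1-\varepsilon-\eta)a$
and $\rho\le2^{R'a}$. By the law of large numbers $a^{-1}\log\rho\to\log(1/\varepsilon)$
in probability, and the pair is good with probability tending to one. Thus
$\theta(\xi):=\Pr[\text{good}\mid\xi]$ tends to one in probability. Given $\xi$, a copy
of $\upsilon$ that is independent of $\xi$ forms a good pair with it with probability at
least $\theta(\xi)2^{-R'a}$. Among $\lfloor2^{Ra}\rfloor-1$ independent copies, none does
so with probability at most
\[
  \E\exp\big(-\theta(\xi)2^{-R'a}(2^{Ra}-2)\big)=o(1).
\]
Fix a list of $\lfloor2^{Ra}\rfloor-1$ nonnegative vectors for which this failure
probability is $o(1)$.

On each block let $Y$ be the first vector of the list that forms a good pair with $X$,
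or zero if there is none. Put $Y'=\max\{Y,4^{-n}\}$, and let $q$ be the distribution
proportional to~$Y'$. Proposition~\ref{prop:random} applies to $\ln Y'$, so
$q\in\RBM_{n,m}$ with probability tending to one. With probability tending to one we
also have $\min X\ge4^{-n}$, and hence $Y'\le X$. The fraction of blocks without a good
pair tends to zero in probability, and $2^{-n}\sum_xX(x)$ tends to one. Consequently
\[
  p\ge\frac{\sum_xY'(x)}{\sum_xX(x)}\,q\ge(1-\varepsilon-2\eta)\,q
\]
with probability tending to one.
\qed
\end{proof}

\subsubsection{Maximal divergence.}

We turn to the distributions that are hardest to approximate.

\begin{theorem}
\label{thm:divergence}
There are absolute constants $C$ and $n_0$ with the following properties.
\begin{enumerate}
\item For $n\ge n_0$ and $0<\varepsilon\le1/2$,
  \[
    C^{-1}\min\{n,\log(1/\varepsilon)\}\le\frac{n^2}{2^n}\,m(n,\varepsilon)
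    \le C\min\{n,\log(1/\varepsilon)\}.
  \]
\item For fixed $0<\varepsilon\le1/4$ and $n\to\infty$,
  \[
    \tfrac12\log\tfrac1\varepsilon-3-o(1)\le\frac{n^2}{2^n}\,m(n,\varepsilon)
    \le\tfrac12\log\tfrac1\varepsilon+C\log\log\tfrac1\varepsilon+o(1).
  \]
\item For $n\ge n_0$ and $2\le m\le2^n/n^2$,
  \[
    n-\log m-2\log n-C\le D_{n,m}\le n-\log m-2\log\log m+C .
  \]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Given $p\in\Delta(V)$, put $L=\lceil\sqrt{5/\varepsilon}\,\rceil$ and
\[
  f(x)=\big\lceil L\ln\big(1+L^22^np(x)\big)\big\rceil .
\]
Let $q$ be proportional to $e^{f/L}$, and let $p'=(p+L^{-2}2^{-n})/(1+L^{-2})$. Then $q$
is proportional to $p'e^{h}$ for a function $h$ with $0\le h\le1/L$. Since
$e^h\le1+h+L^{-2}$,
\begin{align*}
  D(p\|q)\ln2&=D(p\|p')\ln2-\E_ph+\ln\E_{p'}e^h\\
  &\le2L^{-2}+\E_{p'}h-\E_ph\le3L^{-2}.
\end{align*}
So $D(p\|q)\le\varepsilon$, and it remains to bound $\kappa(f/L)$. Put
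$M=\lceil1+\ln(1+L^2)\rceil$. By Jensen's inequality the mean of $f$ is at most $LM$.
Its maximum is at most $LM+Ln\le nLM$ for $n\ge2$. The two parts of
Proposition~\ref{prop:worst}, with $Q=LM$, give the upper bound in~1.

For~2, we make the last digit of $f$ in base $L$ random by adding a function of low
cost. Split $n=r+s$ with $r=\lceil3\log n\rceil$. Let
$g\colon\{0,1\}^s\to\{0,\dots,L-1\}$ be uniformly random, and divide with remainder:
\[
  f(x,y)+g(y)=L\,H(x,y)+F(x,y),\qquad0\le F<L .
\]
Then $f/L=H+F/L-g/L$. The function $H$ has nonnegative integer values, mean at most
$M+1$ and maximum at most $n(M+1)$. Hence $\kappa(H)=O(2^n\log M/n^2)$ by
Proposition~\ref{prop:worst}. Also $\kappa(-g/L)\le2^s\le2^n/n^3$. In each row the values
of $F$ are independent and uniform in $\{0,\dots,L-1\}$, whatever $p$ is.
By~\eqref{eq:rows} and Proposition~\ref{prop:random} with $R=\log L$,
\[
  \E\,\kappa(F/L)\le2^r+2^r(\log L+o(1))\frac{2^s}{s^2}=(\log L+o(1))\frac{2^n}{n^2},
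\]
uniformly in~$p$. Choose a $g$ for which $\kappa(F/L)$ is at most its expectation. Since
$\log L=\frac12\log(1/\varepsilon)+O(1)$ and $\log M=O(\log\log(1/\varepsilon))$, the upper
bound in~2 follows.

For~3, approximate the marginal of $p$ on $k\le n$ coordinates, and use the uniform
distribution on the others. The chain rule gives $D_{n,m}\le n-k+D_{k,m}$. Take
$k=\lfloor\log m+2\log\log m-C'\rfloor$ with a large constant~$C'$. Then $k\le n$. If $m$
exceeds a constant, the upper bound in~1 gives $m(k,1/2)\le m$, so $D_{k,m}\le1/2$. For
bounded $m$ use $D_{n,m}\le n$.

\emph{Lower bounds.} We start with~3. For $q'\in\Ncal_{1/2}$ put
$q''=\frac34q'+\frac142^{-n}$. Every $q$ in the model satisfies $q\le2q''$ for one of
these distributions. Let $t=\lceil P(n+\log(66n))\rceil$, so that
$|\Ncal_{1/2}|\le2^t$. If $x^1,\dots,x^t$ are independent and uniform in $V$, then
$\prod_i2^nq''(x^i)$ has expectation one. Summing over $\Ncal_{1/2}$, we find a sample
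for which all these products are at most~$2^t$. Its empirical distribution $p$ has
entropy at most $\log t$. For every $q$ in the model,
\[
  D(p\|q)\ge-\log t-\frac1t\sum_{i=1}^t\log\big(2q''(x^i)\big)\ge n-\log t-2 .
\]
Thus, for all $m\ge0$,
\begin{equation}
  \label{eq:lower}
  D_{n,m}\ge n-\log\big((m+1)n^2\big)-O(1).
\end{equation}

For~1 and~2, let $m=m(n,\varepsilon)$. By Pinsker's inequality and Lemma~\ref{lem:net},
the $\ell_1$-balls of radius $4\sqrt\varepsilon$ around the points of
$\Ncal_{\sqrt\varepsilon}$ cover~$\Delta(V)$. Delete one coordinate, and put $k=2^n-1$. The
image of the simplex has volume $1/k!$, and the image of a ball has volume at most
$(8\sqrt\varepsilon)^k/k!$. Therefore
\[
  P\big(n+\log(33n)+\tfrac12\log\tfrac1\varepsilon\big)
  \ge(2^n-1)\big(\tfrac12\log\tfrac1\varepsilon-3\big).
\]
As $P+1=(n+1)(m+1)$, this gives the lower bound in~2, and the one in~1 for
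$\varepsilon\le2^{-12}$. For $2^{-12}<\varepsilon\le1/2$ the lower bound in~1 follows
from~\eqref{eq:lower}.
\qed
\end{proof}

\begin{example}
Let $m=\lceil\alpha2^n/n^2\rceil$ with $\alpha$ fixed. The number of parameters is then
about $\alpha/n$ times the dimension of the simplex.

a) For $\alpha=1$ and large $n$, the model realizes almost every pattern of strong modes
and accounts for about half of the mass of a typical distribution. For $\alpha=10$ it
accounts for more than $99.9\%$ of that mass.

b) If $\alpha$ is a sufficiently large constant, then for large $n$ the model meets the
interior of every polytope $\Sbf(G,\Ccal)$. A mixture of products needs $2^{n-1}$
components to do so, and thus more parameters by a factor of order~$n^2$.
\end{example}

We have not determined the constants in Theorem~\ref{thm:all}. In particular, we do not
know whether the hardest pattern needs asymptotically more hidden nodes than a typical
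one. For $m=2^{o(n)}$, the bounds on $D_{n,m}$ in Theorem~\ref{thm:divergence} still
differ by $2\log(n/\log m)+O(1)$.

\end{document}
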